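# False Stops of the Stochastic Average Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic average gradient (SAG) method is commonly stopped when its average gradient is small. Glasmachers justified this rule for $n$ summands with $L$-Lipschitz gradients, exactly initialized gradient memory, round-robin order, and learning rate $c/(nL)$ with $c=2/5$. Keeping the initialization, we determine how far $c$ and the order can be changed. For every order, a one-dimensional parabola is the worst case. Round robin supports the rule exactly up to an explicit threshold $c_n$, which decreases to $0.6476\ldots$, and no fixed index sequence does better. For fixed $c$ and $n\to\infty$, false stops become possible within a bounded number of epochs above $c=0.524\ldots$ under random reshuffling, and above $c=1/4$ under uniform sampling. Below these values the rule is safe for exponentially and polynomially many epochs, respectively. For uniform sampling with $c<1/4$ we find the exact limit law of its lifetime.

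## 1 Introduction

Let $n\ge2$, and let

$$f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \theta\in\mathbb R^d,$$

have convex summands whose gradients $g_i$ are $L$-Lipschitz. A *problem* is such a sum, in any dimension, together with a starting point $\theta^{(0)}$. An *order* is a sequence of indices $j_1,j_2,\ldots$ that does not depend on the problem. The time stamp $\tau_i(t)$ is the last $s\le t$ with $j_s=i$, or zero if there is none. The SAG method [10, 11] with exactly initialized memory is

$$a^{(t)}=\frac1n\sum_{i=1}^n g_i\big(\theta^{(\tau_i(t))}\big),\qquad \theta^{(t+1)}=\theta^{(t)}-\eta\,a^{(t)}.$$

We write $g^{(t)}=\nabla f(\theta^{(t)})$ and $h=\eta L=c/n$. An epoch consists of $n$ iterations. Our $a^{(t)}$ is called $a^{(t+1)}$ in [6].

Schmidt et al. [11] suggested terminating once $\|a^{(t)}\|$ is small. For the round-robin order and $c=2/5$, Glasmachers [6] supported this rule with the bound

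$$\|a^{(t)}-g^{(t)}\|\le\tfrac12\|g^{(t)}\|,$$

from which he also derived descent in every iteration.

Round-robin SAG is the incremental aggregated gradient method [2]. Its convergence theory has been sharpened repeatedly [7, 12, 5], and a recent analysis covers deterministic and random orders together [13]. These works bound the error by a decaying function of time. Such a bound does not prevent $a^{(t)}$ from vanishing at a non-optimal point. We call the event $a^{(t)}=0\neq g^{(t)}$ a *false stop*, since it triggers the rule at every tolerance. To our knowledge, the range of learning rates that excludes false stops has not been determined for any of the standard orders.

We show that the question is decided by the *reference problem* $f_i(\theta)=\frac L2\theta^2$ with $\theta^{(0)}=1$. As long as SAG has not reached or crossed the minimizer of this parabola, $\|g^{(t)}\|\le2\|a^{(t)}\|$ holds on all problems. This leads to the following thresholds. The last two rows hold in probability, for fixed $c$ and $n\to\infty$.

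| order | threshold for $c$ | earliest possible false stop, below the threshold | above the threshold |
|---|---|---|---|
| round robin | $c_n\downarrow0.6476\ldots$ | never | finite |
| random reshuffling | $0.524\ldots$ | at least $e^{\Omega(n)}$ | $O(n)$ |
| uniform sampling | $1/4$ | $\Theta(n^{1/\lambda})$, $\lambda=\frac{1-\sqrt{1-4c}}2$ | $\Theta(n)$ |

The last row is the most delicate. Below $1/4$, the limiting differential equation predicts that the rule is safe forever. In fact it is eventually broken by a single summand that goes unsampled for about $(\ln n)/\lambda$ epochs. We compute the limit distribution of the time at which this happens, including its constant.

Comparing decay ratios, and linking positive solutions to real characteristic roots, are classical techniques for delay equations [3, 8]. We borrow both. Scalar delayed recursions are also a standard source of upper bounds on the optimization error [5, 7]. Here we need a lower bound on $\|a^{(t)}\|$ instead.

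## 2 Analysis of the stopping criterion

On the reference problem write $x_t=\theta^{(t)}$ and $b_t=a^{(t)}/L$, so that

$$x_0=1,\qquad b_t=\frac1n\sum_{i=1}^n x_{\tau_i(t)},\qquad x_{t+1}=x_t-hb_t .$$

Define

$$\sigma=\inf\{t:x_t\le0\},\qquad T=\inf\{t:b_t\le0\}.$$

Clearly $\sigma\le T$. An order is called *reliable* at a given learning rate if $\sigma=\infty$. By a *parabola* we mean the reference problem with $L$ replaced by some $L'\in(0,L]$.

For $1\le k\le t$, let $W_t(k)$ be the fraction of indices missing from $j_{t-k+1},\ldots,j_t$. Expanding $\theta^{(\tau_i(t))}-\theta^{(t)}$ into single steps gives

$$\|a^{(t)}-g^{(t)}\|\le h\sum_{k=1}^tW_t(k)\|a^{(t-k)}\|,\qquad b_t-x_t=h\sum_{k=1}^tW_t(k)\,b_{t-k}.\tag{1}$$

**Theorem 1.** *Fix an order and a learning rate.*

*(a) For every problem and every $t<T$,*
$$\|a^{(t)}-g^{(t)}\|\le(1-x_t/b_t)\,\|a^{(t)}\|,$$
*with equality on the reference problem.*

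*(b) On every problem, $\|g^{(t)}\|\le2\|a^{(t)}\|$ for $t<\sigma$, and $f(\theta^{(t+1)})\le f(\theta^{(t)})-\frac\eta2\|g^{(t)}\|^2$ for $t+1<\sigma$.*

*(c) No problem has a false stop before time $T$. If $T<\infty$, some parabola has one at time $T$. Moreover, $T\le t$ whenever all time stamps $\tau_i(t)$ are at least $\sigma$.*

*(d) Suppose the order is not reliable. Then on some parabola no constant $K$ satisfies $|g^{(t)}|\le K|a^{(t)}|$ for all $t$. On some parabola SAG reaches the minimizer and leaves it again.*

*Proof.* (a) Lemma 2 below gives $\|a^{(t-k)}\|\le b_{t-k}\|a^{(t)}\|/b_t$. Insert this into (1).

(b) For $t<\sigma$ the ratio $\alpha=x_t/b_t$ lies in $(0,1]$, so (a) gives the first claim. If also $x_{t+1}>0$, then $\alpha>h$, and

$$2\langle a^{(t)},g^{(t)}\rangle\ge\|g^{(t)}\|^2+\big(1-(1-\alpha)^2\big)\|a^{(t)}\|^2\ge\|g^{(t)}\|^2+h\|a^{(t)}\|^2 .$$

By smoothness, $f$ decreases by at least $\eta\langle a^{(t)},g^{(t)}\rangle-\frac{\eta h}2\|a^{(t)}\|^2\ge\frac\eta2\|g^{(t)}\|^2$.

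(c) The first claim follows from (a). For the second, regard $b_0,\ldots,b_T$ as polynomials in $h$. They all equal one at zero, so their minimum vanishes at some $h'\in(0,h]$. Consider the parabola with $L'=h'/\eta$, and let $t\le T$ be the first time its average gradient vanishes. The earlier average gradients are positive and $W_t(1)=1-1/n>0$, so (1) shows that its iterate is negative. This is a false stop, and the first claim forces $t=T$.

For the last claim, suppose $T>t$. Then $x$ is decreasing up to time $t$, hence nonpositive on $[\sigma,t]$. This gives $b_t\le0$, a contradiction.

(d) If $T<\infty$, the first claim follows from (c). Otherwise $x_t$ decreases strictly, and it is bounded below because $0<b_t\le1+x_t/n$. It therefore has a negative limit, while $hb_t=x_t-x_{t+1}\to0$.

For the second claim, apply the continuity argument of (c) to $x_0,\ldots,x_\sigma$. It yields a parabola whose iterates stay positive until one equals zero. By (1) the average gradient is positive at that time. □

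Reducing $\eta$ has the same effect as flattening a parabola, so (c) also shows that $T$ is nonincreasing in $\eta$. The next lemma says that no problem can shrink the average gradient faster than the reference problem does.

**Lemma 2.** *On every problem, $\|a^{(t)}\|/b_t$ is nondecreasing for $0\le t<T$.*

*Proof.* Assume monotonicity up to time $t-1$. Put $\gamma=\|a^{(t-1)}\|/b_{t-1}$ and $s=\tau_{j_t}(t-1)$. Iteration $t$ replaces a gradient taken at $\theta^{(s)}$ by one taken at $\theta^{(t)}$. Hence

$$\|a^{(t)}\|\ge\|a^{(t-1)}\|-\frac hn\sum_{k=s}^{t-1}\|a^{(k)}\|\ge\gamma\Big(b_{t-1}-\frac hn\sum_{k=s}^{t-1}b_k\Big)=\gamma\,b_t.\qquad\square$$

We now optimize over all orders. Let

$$S(\rho)=\frac1n\sum_{k=0}^{n-1}\rho^{-k},\qquad c_n=\max_{0<\rho<1}\frac{n(1-\rho)}{S(\rho)}=\max_{y>0}\frac{4n^2\sinh^2\big(y/(2n)\big)}{e^y-1}.$$

The second expression comes from substituting $\rho=e^{-y/n}$. It shows that $c_n$ decreases to $\max_{y>0}y^2/(e^y-1)=0.6476\ldots$

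**Theorem 3.** *If $c>c_n$, no order is reliable. If $c\le c_n$, round robin is reliable and satisfies*

$$\|a^{(t)}-g^{(t)}\|\le\big(S(\rho)-1\big)\|g^{(t)}\|\tag{2}$$

*for all problems and all $t$, where $\rho$ is the largest root of $1-\rho=hS(\rho)$ in $(0,1)$. No order satisfies (2) with a smaller constant.*

*Proof.* Let $c\le c_n$. The round-robin time stamps are $\max(t-k,0)$ for $0\le k<n$. If $x_{s+1}\ge\rho x_s$ for all $s<t$, then $x_t>0$ and $b_t\le S(\rho)x_t$, so $x_{t+1}\ge\rho x_t$. By induction the order is reliable. Theorem 1(a) gives $\|a^{(t)}-g^{(t)}\|\le(1-1/S(\rho))\|a^{(t)}\|$, and (2) follows from the triangle inequality.

Conversely, take any $c$ and any reliable order. Then $x_t$ is positive and decreasing. Nonzero time stamps are distinct, so $b_t\ge\frac1n\sum_{k<n}x_{t-k}$ for $t\ge n$. Let $\bar\rho=\limsup x_{t+1}/x_t$. For each $\rho'>\bar\rho$ we eventually have $b_t\ge S(\rho')x_t$, and hence $\bar\rho\le1-hS(\rho')$. Since $S$ blows up at zero, we obtain $\bar\rho>0$ and $1-\bar\rho\ge hS(\bar\rho)$. Therefore $c\le c_n$ and $\bar\rho\le\rho$. Moreover,

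$$\liminf_{t\to\infty} b_t/x_t=(1-\bar\rho)/h\ge(1-\rho)/h=S(\rho),$$

so the constant in (2) cannot be lowered. An unreliable order admits no finite constant, by the second example of Theorem 1(d). □

For fixed $c<0.6476\ldots$ and $n\to\infty$, the constant in (2) tends to $y/c-1$, where $y$ is the smallest positive root of $y^2=c(e^y-1)$. It is about $0.316$ at $c=2/5$, and it reaches the value $1/2$ used in [6] at $c\approx0.508$.

We have not relied on the proofs in [6], where equation (2) loses a factor $3/2$ and the descent estimate replaces an inner product by a product of norms. Both statements of that paper are nevertheless true. For $c=2/5$ and $\rho'=1-\frac3{5n}$, convexity gives $S(\rho')\le(1+e^{3/5})/2<3/2$. Thus $\rho\ge\rho'$ and $S(\rho)<3/2$. For $\mu$-strongly convex $f$, Theorem 1(b) gives the rate $1-c\mu/(nL)$ in every iteration, for all $c\le c_n$.

Under random reshuffling each epoch uses an independent uniform permutation. Let $\omega_*$ be the unique root in $(0,1)$ of

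$$2\sin(\omega/2)+\sqrt{1-(\sin\omega)/\omega}=1.\tag{3}$$

The left side is increasing on this interval, and $\omega_*^2=0.524\ldots$

**Theorem 4.** *Fix $c$ and use random reshuffling. With probability tending to one as $n\to\infty$, we have $T=O(n)$ if $c>\omega_*^2$, and $\sigma\ge e^{\Omega(n)}$ if $c<\omega_*^2$.*

*Proof.* By (1),

$$b_t=1-h\sum_{k=1}^t(1-W_t(k))\,b_{t-k}.$$

On a bounded number of epochs, Gronwall's inequality shows that $b_t$ is bounded, and that changing all weights by $o(1)$ changes it by $o(1)$. Each $nW_t(k)$ is constant or hypergeometric, so by Hoeffding's inequality [9] we may replace the weights by their means. This amounts to averaging over the time stamps, and an index not yet drawn in the current epoch has its stamp uniformly distributed in the previous one. The resulting recursion is a first-order discretization of

$$X'=-cB,\qquad B(s)=\int_0^sX+(1-s)\bar X,\qquad 0\le s\le1,\tag{4}$$

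and converges uniformly to its solution. Here $s$ is the time within the epoch, and $\bar X$ is the mean of $X$ over the previous epoch. Initially $X(0)=\bar X=1$.

Put $\omega=\sqrt c$ and $\zeta=(\sin\omega)/\omega$. Since $B''=-cB$, one epoch maps $(X(0),\bar X)$ to $(X(1),B(1))$ by the matrix

$$P=\begin{pmatrix}\cos\omega&1-\cos\omega-\omega\sin\omega\\ \zeta&\cos\omega-\zeta\end{pmatrix}.$$

It satisfies $\det P=1-\zeta$ and

$$\operatorname{tr}P-2\sqrt{\det P}=\big(1-\sqrt{1-\zeta}\big)^2-4\sin^2(\omega/2).$$

By (3), its eigenvalues are positive for $\omega<\omega_*$ and nonreal for $\omega$ slightly above $\omega_*$. In the latter case $B$ becomes negative after finitely many epochs, so $T=O(n)$. Monotonicity of $T$ extends this to all larger $c$.

Now let $c<c'<\omega_*^2$, and consider (4) with $c'$ in place of $c$. An eigenvalue $\beta>0$ has the eigenvector $\bar X=1$, $X(0)=(\beta+\zeta-\cos\omega)/\zeta>0$. It generates a solution with $X(s+1)=\beta X(s)$. On each epoch $B$ is a sinusoid of frequency less than $\pi$ with positive end values. Hence $B>0$, and $X$ is positive and decreasing.

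Put $\phi_t=X(t/n)$. The expectation of $\frac1n\sum_i\phi_{\tau_i(t)}$ is at most $B(t/n)$, while $\phi_t-\phi_{t+1}=(1+o(1))c'B(t/n)/n$ uniformly in $t$. The random part of the sum is a sample without replacement from values of size $O(B(t/n))$. By [9], for each $t$ the inequality

$$\frac hn\sum_i\phi_{\tau_i(t)}\le\phi_t-\phi_{t+1}$$

fails with probability $e^{-\Omega(n)}$. If it holds and $x_s/\phi_s$ is nondecreasing for $s\le t$, then

$$x_{t+1}\ge\frac{x_t}{\phi_t}\Big(\phi_t-\frac hn\sum_i\phi_{\tau_i(t)}\Big)\ge\frac{x_t}{\phi_t}\,\phi_{t+1}.$$

Induction and a union bound finish the proof. □

We turn to the sampling scheme for which SAG was designed.

**Theorem 5.** *Fix $c$, draw the indices independently and uniformly, and let $n\to\infty$.*

*(a) If $c>1/4$, put $\omega=\sqrt{c-1/4}$ and $s_c=(\pi-\arctan2\omega)/\omega$. Then, in probability,*
$$T/n\to s_c,\qquad b_T\to0,\qquad x_T\to-\sqrt c\,e^{-s_c/2}.$$

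*(b) If $c<1/4$, put*
$$\lambda=\frac{1-\sqrt{1-4c}}2,\qquad N=\left(\frac{(1-2\lambda)\,n}{(1-\lambda)^2}\right)^{1/\lambda}.$$
*Then $\sigma/N$ and $T/N$ converge in distribution to the exponential law with mean one. On the reference problem, the first time at which $|g^{(t)}|>n^{1/40}|a^{(t)}|$ is also of order $N$ in probability.*

The parabola of Theorem 1(c) depends on the realized order. The statements about the reference problem show that the average gradient also misleads on a problem fixed in advance.

*Proof.* Put $\delta=n^{-1/30}$. The variable $Z=nW_t(k)$ counts the empty bins after $k$ balls are thrown into $n$ bins. The indicators of empty bins are negatively associated [4], so the Chernoff bound

$$\Pr(|Z-\mathbf EZ|\ge y)\le2\exp\big(-y^2/(2\mathbf EZ+y)\big)$$

applies. For $y=\delta\,\mathbf EZ+\delta^{-2}$ it is at most $2e^{-1/(3\delta)}$. Thus, with probability tending to one,

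$$\big|W_t(k)-(1-\tfrac1n)^k\big|\le\delta\big[(1-\tfrac1n)^k+n^{-9/10}\big]\tag{5}$$

for all $k\le t$ up to any fixed power of $n$. Define $u_0=1$ and $u_{t+1}=u_t+(x_t-u_t)/n$. Induction gives

$$u_t-x_t=h\sum_{k=1}^t(1-\tfrac1n)^{k-1}b_{t-k}.\tag{6}$$

(a) On a bounded number of epochs $b_t$ is bounded, as in the previous proof. Then (1), (5) and (6) give $b_t-u_t=O(\delta)$. So $(x_t,u_t)$ is an Euler scheme, with vanishing perturbation, for $X'=-cU$, $U'=X-U$, $X(0)=U(0)=1$. The solution has

$$U(s)=e^{-s/2}\Big(\cos\omega s+\frac{\sin\omega s}{2\omega}\Big).$$

Its first zero is $s_c$, and $X(s_c)=U'(s_c)=-\sqrt c\,e^{-s_c/2}\ne0$. Uniform convergence proves the claim.

(b) Put $\nu=1-\lambda$, so that $\lambda\nu=c$ and $\lambda<1/2<\nu$. Let

$$q=1-\lambda/n,\qquad \Lambda=\ln n,\qquad R=\lceil n\Lambda^2\rceil=o(N).$$

The *gap* starting at $s\ge1$ is the interval $[s,s+G)$, where $s+G$ is the next time that $j_s$ is drawn. Each index also has a gap from time zero to its first draw. Define the *severity* of a gap of length $G$ as

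$$\xi(G)=\frac{\nu^2}{(\nu-\lambda)\,n}\,q^{-G}.$$

Since $\Pr(G>k)=(1-1/n)^k$, we have

$$\Pr(\xi(G)>y)=(1+o(1))\,y^{-1/\lambda}/N\quad\text{uniformly for }\tfrac12\le y\le\Lambda.\tag{7}$$

Two gaps with distinct positive starting times satisfy

$$\Pr(G>k,\ G'>k)\le(1-1/n)^{2k}.\tag{8}$$

Indeed, overlapping gaps belong to different indices, and a draw avoids both indices with probability $1-2/n\le(1-1/n)^2$.

Fix $M>0$ and $1\le y_1<y_2\le\infty$. For $1\le s\le MN$, let $I_s$ indicate that the gap starting at $s$ has severity in $(y_1,y_2]$. For large $n$, $I_s$ is independent of the family of all $I_{s'}$ with $|s-s'|>R$. In this situation the Chen–Stein bound [1, Theorem 1] states

$$\Big|\Pr\Big(\sum_sI_s=0\Big)-e^{-\sum_s\mathbf EI_s}\Big|\le\sum_{|s-s'|\le R}\mathbf EI_s\,\mathbf EI_{s'}+\sum_{0<|s-s'|\le R}\mathbf E[I_sI_{s'}].$$

By (7) and (8) the right side is $O(R/N)$. Hence

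$$\Pr\Big(\sum_sI_s=0\Big)\to\exp\big(-M(y_1^{-1/\lambda}-y_2^{-1/\lambda})\big).\tag{9}$$

Let $s_*\ge1$ be the first positive starting time of a gap of severity above one. Taking $(y_1,y_2)=(1,\infty)$ shows that $s_*/N$ has the claimed exponential limit. Lemma 6 below and Theorem 1(c) give $s_*\le\sigma\le T\le s_*+3R$ with probability tending to one. This proves the limit law.

For the last claim, note that $0<x_t\le b_t$ before $\sigma$, which gives the lower bound. The upper bound follows from Lemma 6(iii) and (9) by letting $M\to\infty$. □

It remains to show that severity one separates harmless gaps from harmful ones.

**Lemma 6.** *In the setting of Theorem 5(b), fix $M>0$ and $1<y_1<y_2<\nu/(\nu-\lambda)$. With probability tending to one, all gaps starting by time $2MN$ have length at most $R/2$, and the following hold.*

*(i) $x_t>0$ for all $t\le\min(s_*,MN)$.*

*(ii) If $s_*\le MN$, then $\sigma\le s_*+2R$.*

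*(iii) If a gap of severity in $(y_1,y_2]$ starts at $s\le MN$, then $|x_t|>n^{1/40}|b_t|$ for some $t\le s+2R$.*

*Proof.* Call a gap *long* if its length exceeds $k_0=\lceil4n\Lambda/(5\lambda)\rceil$. This has probability at most $n^{-4/(5\lambda)}$. All other gaps have severity $O(n^{-1/5})$. With probability tending to one, (5) holds up to time $2MN$, and the gaps starting by then have two properties.

- Every severity satisfies $\xi\le\Lambda$ and $|\xi-1|>1/\Lambda$. This follows from (7) and a union bound. In particular, all lengths are $O(n\Lambda)$, hence at most $R/2$.
- Long gaps start after time $R$, and their starting times are more than $R$ apart. By (8), this fails with probability $O(Rn^{-4/(5\lambda)}+NRn^{-8/(5\lambda)})=O(\Lambda^2n^{1-3/(5\lambda)})=o(1)$.

From now on the argument is deterministic, and implied constants depend only on $c$. Cover the times up to $MN+3R$ by consecutive blocks of lengths between $R$ and $2R$, such that each long gap starts at the beginning of a block. It then ends within the first half of that block.

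We first isolate the effect of a long gap. If $t$ lies in a long gap starting at $s$, put $z_t=x_s/n$, and let $\chi_t(k)$ equal $1/n$ for $k\le t-s$ and zero for larger $k$. At all other times put $z_t=0$ and $\chi_t=0$. With $r=1-9\lambda/(8n)$ we claim that

$$W_t(k)-\chi_t(k)-(1-\tfrac1n)^{k-1}=O(\delta r^k).$$

For $k\le k_0$ this follows from (5), since $r>1-1/n$ and $r^{k_0}\sim n^{-9/10}$. For $k>k_0$ we have $W_t(k)=\chi_t(k)$ and $((1-1/n)/r)^k=O(n^{-7/10})$.

Inside a long gap, $h\sum_k\chi_t(k)b_{t-k}=(x_s-x_t)/n$. Subtracting (6) from (1) therefore yields

$$b_t=u_t+z_t+e_t,\qquad |e_t|\le O(\delta)\,(H_t+|x_t|),\tag{10}$$

where $H_0=0$ and $H_{t+1}=rH_t+|b_t|/n$.

Next we diagonalize the dynamics. Put $m_t=x_t-\lambda u_t$, $v_t=x_t-\nu u_t$ and $p=1-\nu/n$. Then

$$m_{t+1}=qm_t-h(z_t+e_t),\qquad v_{t+1}=pv_t-h(z_t+e_t),\tag{11}$$

$$x_t=\frac{\nu m_t-\lambda v_t}{\nu-\lambda},\qquad u_t=\frac{m_t-v_t}{\nu-\lambda}.\tag{12}$$

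We show by induction over the blocks that each block start $s>0$ satisfies

$$m_s\ne0,\qquad H_s\le\Lambda^3|m_s|,\qquad|v_s|\le\Lambda^{-3}|m_s|.\tag{13}$$

At $s=0$ the first two conditions hold and $|v_0|\le m_0$. This will suffice, because the first block contains no long gap.

Consider a block with start $s$ and length $\ell$. Let $G$ be the length of its long gap, with $G=0$ if there is none. Write $\tilde m_k=m_{s+k}/(m_sq^k)$, and normalize the other sequences in the same way, using $|m_s|$ for $H$. By (12) and (13),

$$\tilde z_k=\big(1+O(\Lambda^{-3})\big)\,\xi(k)/\nu\quad\text{for }k<G,$$

and $\tilde z_k=0$ for $G\le k<\ell$.

We claim that $|\tilde e_k|\le\delta\Lambda^4$ for $k<\ell$. Suppose this is known for all indices below some $k\le\ell$. Solve (11), using $\xi(i+1)-\xi(i)=\frac hq\,\xi(i)/\nu$, $h\ell=O(\Lambda^2)$ and $h/(q-p)=O(1)$. This gives

$$\tilde m_k=1-\xi(\min(k,G))+O(\Lambda^{-2}),\tag{14}$$

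$$\tilde v_k=(p/q)^k\tilde v_0-\frac hq\sum_{i<\min(k,G)}(p/q)^{k-1-i}\tilde z_i+O(\delta\Lambda^4).\tag{15}$$

Consequently $\tilde m,\tilde v,\tilde x,\tilde u$ are $O(\Lambda)$ up to index $k$, and $\tilde b$ is $O(\Lambda)$ before index $k$. Since $n(q-r)=\lambda/8$, it follows that

$$\tilde H_k\le(r/q)^k\Lambda^3+O(\Lambda).$$

For $k<\ell$, (10) now gives $\tilde e_k=O(\delta\Lambda^3)$. This proves the claim for large $n$, so (14) and (15) hold for all $k\le\ell$.

Both $(p/q)^{\ell-G}$ and $(r/q)^\ell$ are $e^{-\Omega(\Lambda^2)}$. At the end of the block we therefore have

$$|\tilde m_\ell|\ge\frac1{2\Lambda},\qquad\tilde v_\ell=O(\delta\Lambda^4),\qquad\tilde H_\ell=O(\Lambda).$$

These estimates imply (13) at the next block start. By (12), they also show that $x$ and $u$ have the same sign as $m$ at that time.

We can now read off the three statements. Before the first gap of severity above one, (14) keeps $m_t$ positive. For $t\ge1$, $u_t$ is a convex combination of earlier iterates. Hence $x_t=m_t+\lambda u_t$ is positive by induction, which proves (i).

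In the block starting at $s_*$, (14) gives $\tilde m_\ell<0$. So $x$ is negative at its end, which proves (ii).

For (iii), write $\xi=\xi(G)$. Summing the geometric series in (15) gives $\tilde v_G=-\lambda\xi/\nu+o(1)$, and thus

$$(\nu-\lambda)\,\tilde u_G=1-\frac{\nu-\lambda}{\nu}\,\xi+o(1)>0.$$

On the other hand, $\tilde u_\ell<0$. Choose $G\le k<\ell$ with $\tilde u_k\ge0>\tilde u_{k+1}$. The recursion for $u$ forces $\tilde u_k=O(\Lambda/n)$. Since $\tilde z_k=0$, we obtain $\tilde b_k=O(\delta\Lambda^4)$, whereas

$$\tilde x_k=\tilde m_k+\lambda\tilde u_k\le1-y_1+o(1).$$

For large $n$ this gives $|\tilde x_k|>n^{1/40}|\tilde b_k|$. □

## 3 Discussion and Conclusion

The stopping criterion and the monotone descent of [6] extend from $c=2/5$ to $c=c_n$. Beyond that value both fail for every order, already on one-dimensional quadratics with identical summands. The loss is abrupt. For large $n$ the worst relative error of round robin is about $1.46$ at the threshold, and it is infinite immediately above.

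The round-robin order of [6] turns out to be essential at that learning rate. With $c=2/5$, uniform sampling and large $n$, the average gradient of the reference problem passes through zero after about $6.41$ epochs, while about $2.6\%$ of the initial gradient remains. Random reshuffling at the same learning rate is safe for exponentially long. For uniform sampling with $c<1/4$ the practical message is positive, since the lifetime $N$ grows faster than $n^2$.

Our results concern constant learning rates, exact initialization, and the rule that inspects only the current average gradient. Rules that use the history can be valid at any learning rate, as the computable bound (1) shows. Theorems 4 and 5 are asymptotic in $n$ and do not cover the critical values $c=\omega_*^2$ and $c=1/4$. The second of these is of particular interest: the exponent of the lifetime tends to two as $c$ increases to $1/4$, and equals one above it.
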